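# Optimal use of the slower server in M/MAP/n queues with two-phase servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a queue with Poisson arrivals and $n$ identical servers. Each server follows a Markovian arrival process (MAP) with a fast and a slow phase, and keeps its phase while idle. Earlier numerical work on two servers found that it pays to give an arriving customer the slower of two idle servers. We prove three results for stationary, non-preemptive, work conserving policies.

For two servers and every stable load, slowest server first (SSF) minimizes the waiting time in the stochastic order, and fastest server first (FSF) maximizes it. For every $n$ and all sufficiently small arrival rates, the unique policy minimizing the mean wait prefers a slow server when the system is empty and a fast one otherwise. Hence the two-server theorem fails for every $n\ge3$. For many servers, with spare capacity much larger than $\sqrt{n\log n}$ and much smaller than $n$, we compute the exponents of the delay probability under SSF and FSF. On this logarithmic scale SSF needs at most twice the spare capacity of an optimal policy, while no such factor holds for FSF uniformly over the MAP.

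Keywords: Markov decision process, MAP server, slowest server first, stochastic order, many-server queue.

## 1 Introduction

When several servers are free, the fastest one is the natural choice. For servers with fixed rates the theory supports this. Optimal policies use the fast server first in the two-server model of Lin and Kumar [8] and in its recent extension to one fast and two identical slow servers [13]. FSF is also asymptotically optimal for large systems [1]. Preferring slow servers has been considered for a different purpose, as an incentive for servers who choose their own speed [6].

The situation changes when the speed of a server is an internal state that evolves only during work. Bodrog, Gribaudo, Horváth, Mészáros and Telek [2] found experimentally that the slower server should be chosen in the M/MAP/2 queue. Mészáros and Telek reduced the control problem to a finite Markov decision process (MDP) in [9]. In [10], with this observation as the motivating example, they compressed such MDPs to their decision states. These methods find the optimal policy for one parameter set at a time. They leave open whether the observation is a general law and what remains of it with more servers. To the best of our knowledge, neither question has been answered.

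We address both for Poisson arrivals and two-phase MAPs, the setting of the example in [10].

- With two servers, the observation holds at every stable load and for the whole waiting time distribution (Theorem 1).
- With any number of servers and a sufficiently small arrival rate, we identify the optimal policy exactly. It differs from SSF for every $n\ge3$ (Theorem 2).
- With many servers, in a moderate deviation regime, we find the delay exponents of SSF and FSF in closed form and bound the exponent of every policy (Theorem 3).

Section 2 explains the mechanism informally. Section 3 defines the model and derives a conservation law valid for all $n$ and all policies. Sections 4, 5 and 6 prove the three theorems, and Section 7 lists what remains open.

## 2 A motivating example

Suppose that a working server completes jobs at rate $100$ in phase 1 and at rate $1$ in phase 2, and changes phase at rate $1$. Every server spends half of its working time in each phase, whatever the policy. A policy therefore cannot avoid slow service. It can only influence when slow service takes place.

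Consider two such servers and rare arrivals. Under FSF a server is put aside when it turns slow, so a burst of arrivals finds a slow server in reserve. Under SSF the slow periods are worked off while the system is quiet, and the reserve is fast. The effect persists in large systems. For these parameters Theorem 3 shows that FSF needs $\sqrt{34}\approx5.8$ times as many spare servers as SSF to reach the same delay exponent.

## 3 Theoretical background

### 3.1 The M/MAP/n queue

Customers arrive in a Poisson process of rate $\lambda$ and enter service in order of arrival. A busy server follows the two-phase MAP $(\boldsymbol S_0,\boldsymbol S_1)$, where $\boldsymbol S_1$ contains the rates of the transitions that complete a service. An idle server keeps its phase. Write

$$\boldsymbol S=\boldsymbol S_0+\boldsymbol S_1=\begin{pmatrix}-\alpha&\alpha\\ \beta&-\beta\end{pmatrix},\qquad \mu=\boldsymbol S_1\mathbf 1 .$$

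Throughout, we assume that $\alpha,\beta>0$, that $\mu_1>\mu_2\ge0$, and that neither column of $\boldsymbol S_1$ is zero. Phase 1 is called *fast* and phase 2 *slow*. Among irreducible two-phase MAPs these assumptions exclude only cases where the policy is irrelevant. If $\mu_1=\mu_2$ the queue is M/M/$n$, and if a column vanishes then all services end in the same phase.

Let

$$\gamma=\alpha+\beta,\quad \Delta=\mu_1-\mu_2,\quad \theta=(\beta,\alpha)/\gamma,\quad \bar\mu=\theta\mu,\quad \varphi=\theta\boldsymbol S_1/\bar\mu .$$

Both $\theta$ and $\varphi$ are positive probability vectors. The offered load is $a=\lambda/\bar\mu$, and the *spare capacity* $D=n-a$ is assumed positive. We also use

$$b_j=\gamma+\mu_j,\qquad \bar b=\varphi_1b_1+\varphi_2b_2,\qquad \omega^2=\gamma\bar\mu .$$

Let $N$ be the number of customers, $Q=(N-n)^+$ the number waiting, and $K$ the number of servers in phase 2. Let $I_j$ and $B_j$ be the numbers of idle and busy servers in phase $j$, and $I=I_1+I_2$. The state is $(N,K,I_2)$.

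**Definition 3.1.** *A policy specifies, for each state with $I_1,I_2>0$, the probability that an arriving customer is given a slow server. Service is non-preemptive, and no customer waits while a server is idle. SSF always uses probability 1 and FSF always uses probability 0.*

The chain is irreducible under every policy. Indeed, enough arrivals keep all servers busy while their phases are steered to any given values, so every state with $N\ge n$ is reachable. The other states are reached from level $n$ by completions, since a service can end in either phase. Above level $n$ the chain is a homogeneous quasi-birth-death process with drift $\lambda-n\bar\mu<0$. It is therefore positive recurrent with geometric tails [7]. Probabilities refer to the steady state unless stated otherwise, and $W$ is the waiting time.

Stationarity of $K$ and $N$ gives $\alpha\mathrm EB_1=\beta\mathrm EB_2$ and $\mu_1\mathrm EB_1+\mu_2\mathrm EB_2=\lambda$. Hence

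$$\mathrm EB_j=a\theta_j,\qquad \mathrm EI=D. \tag{1}$$

In particular, the mean idle fraction, which is the reward displayed in [10, Section 2], is the same for all policies. So is the mean service time. Minimizing the mean system time, as in [9], is thus equivalent to minimizing $\mathrm EW=\mathrm EQ/\lambda$.

### 3.2 A change of variables and a conservation law

Let $\mathcal L$ be the generator, and define

$$Y=n-N,\qquad V=\bar\mu D-\Delta(K-n\theta_2)+\gamma Y,\qquad R=b_1I_1+b_2I_2 .$$

Then $I=Y^+$. From the transition rates,

$$\mathcal LY=\bar\mu D-\Delta(K-n\theta_2)-\mu_1I_1-\mu_2I_2,\qquad \mathcal LK=-\gamma(K-n\theta_2)-\alpha I_1+\beta I_2 .$$

Since $\gamma\mu_1-\alpha\Delta=\gamma\mu_2+\beta\Delta=\omega^2$, every policy satisfies

$$\mathcal LY=V-R+\gamma Q,\qquad \mathcal LV=\omega^2(D-I). \tag{2}$$

While nobody waits, these are the equations of a damped oscillator. The policy affects only the damping term $R$.

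The pair $(Y,V)$ jumps by $(-1,-\gamma)$ at an arrival. A server transition from phase $i$ to phase $j$ changes it by $(1,\gamma-\Delta(j-i))$ if a service is completed, and by $(0,-\Delta(j-i))$ otherwise. The rate of its predictable quadratic variation is a matrix that is linear in $(\lambda,B_1,B_2)$. Let $\Gamma$ be its value at $(\bar\mu,\theta_1,\theta_2)$, and put

$$\chi=\theta_1(\boldsymbol S_1)_{12}-\theta_2(\boldsymbol S_1)_{21}=\bar\mu\varphi_2-\theta_2\mu_2 .$$

Then

$$\begin{aligned}
\Gamma_{YY}&=2\bar\mu,\qquad \Gamma_{YV}=2\omega^2-\Delta\chi,\\
\Gamma_{VV}&=2\bar\mu\gamma^2-2\gamma\Delta\chi+2\gamma\Delta^2\theta_1\theta_2=2\omega^2(\bar b-\bar\mu).
\end{aligned} \tag{3}$$

We have $\bar b>\bar\mu$ because $\Gamma_{VV}>0$. We also have $\Gamma_{YV}>0$, because $\Delta\chi\le\Delta\theta_1\gamma\le\omega^2$.

**Proposition 1.** *For every $n$, every $\lambda<n\bar\mu$ and every policy,*

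$$\lambda\gamma D\,\mathrm EW+\lambda\Pr(W>0)+\mathrm{Cov}(I,R)=a\bar b .$$

**Remark.** *This combination of delay measures is reduced by making the idle servers fast when they are many and slow when they are few. The policy of Theorem 2 is of this kind.*

*Proof.* By (1)–(3), the equations $\mathrm E\mathcal LY=0$ and $\mathrm E\mathcal L(V^2)=0$ read

$$\mathrm EV=\mathrm ER-\gamma\mathrm EQ,\qquad \mathrm E[VI]-D\,\mathrm EV=a(\bar b-\bar\mu). \tag{4}$$

The process $I$ jumps down at mean rate $\lambda\Pr(N<n)$, and up at the same mean rate. So $\mathrm E\mathcal L(I^2)=0$ gives $\mathrm E[VI]=\mathrm E[IR]-\lambda\Pr(N<n)$. Eliminating $\mathrm EV$ and $\mathrm E[VI]$ proves the claim. □

## 4 Two servers at arbitrary load

For $n=2$ a policy is a single number $p$, the probability of choosing the slow server when the system is empty and the phases differ.

**Theorem 1.** *Let $n=2$ and $\lambda<2\bar\mu$. For every $t\ge0$ and every integer $k\ge1$, both $\Pr(W>t)$ and $\Pr(N>k)$ are strictly decreasing in $p$. Thus SSF minimizes, and FSF maximizes, the waiting time and the number of waiting customers in the stochastic order.*

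**Remark.** *Successive service times may be positively or negatively correlated. The proof shows that the policy moves the stationary distribution along a fixed line. A spectral expansion, in the sense of [11], then determines the sign of the effect.*

For row vectors $u,v\in\mathbb R^2$ write $uv=(u\otimes v+v\otimes u)/2$. These products span the three-dimensional space of symmetric vectors. For any $2\times2$ matrix $\boldsymbol M$ they satisfy

$$(uv)(\boldsymbol M\oplus\boldsymbol M)=(u\boldsymbol M)v+u(v\boldsymbol M).$$

Let $e_1,e_2$ be the unit vectors, $d=e_2-e_1$, and $\boldsymbol S(\eta)=\boldsymbol S_0+\eta\boldsymbol S_1$.

**Lemma 1.** *There are numbers $1>\eta_1>\eta_2>\eta_3>0$ and a basis $u_1,u_2,u_3$ of the symmetric vectors such that, with $r_j=\lambda/\eta_j$,*

$$u_j\mathbf 1=1,\qquad u_j\big(\boldsymbol S(\eta_j)\oplus\boldsymbol S(\eta_j)\big)=-(r_j-\lambda)u_j . \tag{5}$$

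*If $d\theta=\sum_jc_ju_j$, then $\sum_jc_j\psi(r_j)>0$ for every convex, strictly decreasing function $\psi$ on $(\lambda,\infty)$.*

*Proof.* For $0<\eta<1$ the matrix $\boldsymbol S(\eta)$ has positive off-diagonal entries, so it has real eigenvalues $\zeta_+>\zeta_-$. The vector $d$ is not a left eigenvector, because $d\mathbf 1=0$ and $d\boldsymbol S(\eta)\mathbf 1=(1-\eta)\Delta\ne0$. We can therefore normalize the left eigenvectors as $\ell_\pm=\theta+t_\pm d$. Multiplying the eigenvalue equation by $\mathbf 1$ gives

$$\zeta_\pm=-(1-\eta)\,\ell_\pm\mu=-(1-\eta)(\bar\mu-\Delta t_\pm).$$

Thus $t_-<t_+$ and $\ell_+\mu<\ell_-\mu$. By the Perron–Frobenius theorem $\ell_+$ is positive and $\ell_-$ has a negative entry. Together with $t_-<t_+$, this forces $t_-<0$.

The functions $\ell_\pm\mu$ are continuous in $\eta$ and stay bounded as $\eta\downarrow0$. As $\eta\uparrow1$, we have $2\ell_+\mu\to2\bar\mu>\lambda$. The intermediate value theorem gives, in turn, roots $\eta_1\in(0,1)$, $\eta_2\in(0,\eta_1)$ and $\eta_3\in(0,\eta_2)$ of

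$$\lambda/\eta=2\ell_+\mu,\qquad \lambda/\eta=\ell_+\mu+\ell_-\mu,\qquad \lambda/\eta=2\ell_-\mu .$$

Let $u_1=\ell_+\ell_+$, $u_2=\ell_+\ell_-$ and $u_3=\ell_-\ell_-$, each evaluated at its own root. Then (5) holds.

Write $u_j=\theta\theta+\sigma_j\,d\theta+\tau_j\,dd$. Here $\sigma_j$ and $\tau_j$ are the sum and the product of the two values of $t$ involved. Since $r_j=2\bar\mu-\Delta\sigma_j$, we have $\sigma_1>\sigma_2>\sigma_3$. Of the three points $(\sigma_j,\tau_j)$, the first and third lie on the parabola $\tau=\sigma^2/4$. The second lies strictly below the parabola, hence strictly below the chord joining the other two. So the points are not collinear, and the $u_j$ form a basis.

We claim that $\tau_3>\tau_2$. This is clear if $\tau_2\le0$. Otherwise both factors of $\tau_2$ are negative. Then $\sigma_3<\sigma_2<0$, and $\tau_3=\sigma_3^2/4>\sigma_2^2/4>\tau_2$.

The line through the second and third points therefore has a slope $m<0$. The first point lies above this line, by some height $h>0$. The coefficients $c_j$ satisfy

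$$\sum_jc_j=0,\qquad \sum_jc_j\sigma_j=1,\qquad \sum_jc_j\tau_j=0 .$$

Consequently $c_1h=\sum_jc_j\big(\tau_j-\tau_2-m(\sigma_j-\sigma_2)\big)=-m>0$, so $c_1>0$. Also $\sum_jc_jr_j=-\Delta$.

Let $\tilde\psi$ be the affine function that agrees with $\psi$ at $r_2$ and $r_3$. Its slope $\tilde\psi'$ is negative, and convexity gives $\psi(r_1)\ge\tilde\psi(r_1)$. Hence

$$\sum_jc_j\psi(r_j)\ge\sum_jc_j\tilde\psi(r_j)=-\Delta\tilde\psi'>0 .\qquad\square$$

*Proof of Theorem 1.* Label the two servers at random. Let $x_k$ be the symmetric vector of stationary probabilities of $N=k$ and of the two phases. Let $X_{ij}$ be the probability that $N=1$, the busy server is in phase $i$ and the idle server is in phase $j$. Then $x_1=\sum_{i,j}X_{ij}e_ie_j$. Define

$$\kappa=X_{21}-X_{12},\qquad \nu=x_1+2\sum_{k\ge2}x_k .$$

We first express $\nu$ through $\kappa$. Only busy servers change phase, so the balance equation for the pair of phases is

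$$\sum_{k\ge2}x_k(\boldsymbol S\oplus\boldsymbol S)+\sum_{i,j}X_{ij}(e_i\boldsymbol S)e_j=0 .$$

Since $e_1\boldsymbol S=\alpha d$ and $e_2\boldsymbol S=-\beta d$, twice the second sum equals

$$x_1(\boldsymbol S\oplus\boldsymbol S)+\kappa\big((e_2\boldsymbol S)e_1-e_2(e_1\boldsymbol S)\big)=x_1(\boldsymbol S\oplus\boldsymbol S)-\kappa\gamma\,d\theta .$$

Moreover $(d\theta)(\boldsymbol S\oplus\boldsymbol S)=-\gamma\,d\theta$. Hence $\nu+\kappa\,d\theta$ is a left null vector of the irreducible generator $\boldsymbol S\oplus\boldsymbol S$. Its total mass is $a$ by (1), so

$$\nu=a\,\theta\theta-\kappa\,d\theta=\sum_j(a\,m_j-\kappa c_j)u_j . \tag{6}$$

Here the $m_j$ are the coordinates of $\theta\theta$ in the basis of Lemma 1. Only $\kappa$ depends on $p$.

Next we recover the $x_k$ from $\nu$. For $k\ge2$,

$$\lambda x_{k-1}-\lambda x_k+x_k(\boldsymbol S_0\oplus\boldsymbol S_0)+x_{k+1}(\boldsymbol S_1\oplus\boldsymbol S_1)=0 .$$

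By (5), each sequence $\eta_j^{k-1}u_j$ solves these equations. A summable solution is determined by $x_1$. Indeed, the difference of two such solutions is a finite signed invariant measure of the chain killed at level 1, and that chain is killed almost surely. Expanding $x_1$ in the basis and comparing with (6), we obtain

$$x_k=\sum_j(a\,m_j-\kappa c_j)\frac{1-\eta_j}{1+\eta_j}\,\eta_j^{k-1}u_j,\qquad k\ge1 .$$

Let $\Xi_t$ count the completions of two permanently busy servers up to time $t$. A customer who finds $k\ge2$ others waits longer than $t$ exactly when $\Xi_t\le k-2$. We have

$$\sum_{k\ge2}(1-\eta)\eta^{k-1}1_{\{\Xi_t\le k-2\}}=\eta^{\Xi_t+1}.$$

The expectations of $\eta^{\Xi_t}$ given the initial phases form the vector $\exp\big(t(\boldsymbol S(\eta)\oplus\boldsymbol S(\eta))\big)\mathbf 1$. Poisson arrivals see the stationary distribution, so (5) gives

$$\begin{aligned}
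\Pr(W>t)&=\sum_j(a\,m_j-\kappa c_j)\,\frac{\lambda e^{-(r_j-\lambda)t}}{r_j+\lambda},\\
\Pr(N>k)&=\sum_j(a\,m_j-\kappa c_j)\,\frac{\lambda^kr_j^{1-k}}{r_j+\lambda}.
\end{aligned}$$

Both fractions are convex and strictly decreasing functions of $r_j$. By Lemma 1, both probabilities strictly decrease in $\kappa$.

It remains to show that $\kappa$ strictly increases in $p$. This is an instance of a known monotonicity under redirected transitions [3], and we include the argument. Let $A$ and $A'$ be the states with probabilities $X_{21}$ and $X_{12}$, and let $O$ be the decision state. Write $\pi_p$ for the stationary distribution, and $f(x)$ for the mean time to reach $A$ from $x$ under $p$. The function $f$ grows at most linearly, $f(A)=0$, and $\mathcal L_pf=1_A/\pi_p(A)-1$. For $p'>p$, the equation $\pi_{p'}\mathcal L_{p'}f=0$ becomes

$$\frac{\pi_{p'}(A)}{\pi_p(A)}-1=\lambda(p'-p)\,\pi_{p'}(O)f(A')>0 .$$

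So $X_{21}$ strictly increases. Exchanging $A$ and $A'$ shows that $X_{12}$ strictly decreases. □

## 5 Any number of servers at low load

Let $\pi^\circ$ be the policy that, when both phases are available, chooses a slow server if $N=0$ and a fast server if $N\ge1$.

**Theorem 2.** *Fix the MAP and $n\ge2$. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the policy $\pi^\circ$ is the unique minimizer of $\mathrm EW$. In particular, SSF is not optimal for such $\lambda$ when $n\ge3$. As $\lambda\to0$, the ratio of the mean wait to its minimum tends to 1 under SSF, and to a constant greater than 1 under FSF.*

**Remark.** *The proof expands in the number of arrivals, as is usual in light traffic analysis [12]. A decision affects both the current busy period and the reserve left for later ones. The two effects have the same order only when the system is empty.*

*Proof.* Let $G_i(t)=e_ie^{\boldsymbol S_0t}\mathbf 1$ be the tail of a service time started in phase $i$. Then

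$$G_1G_2'-G_2G_1'=\det(e^{\boldsymbol S_0t})\det(\mathbf 1,-\mu)=\Delta e^{t\operatorname{tr}\boldsymbol S_0}>0 .$$

Hence

$$G_2/G_1\ \text{is strictly increasing, and } G_2(t)>G_1(t)\text{ for }t>0. \tag{7}$$

The matrix $\boldsymbol P=(-\boldsymbol S_0)^{-1}\boldsymbol S_1$ describes the change of phase over one service. It satisfies $\varphi\boldsymbol P=\varphi$, and it is not the identity because $\boldsymbol S\ne0$. So $\varphi_1P_{12}=\varphi_2P_{21}>0$.

We use the cost rate $Q$ and evaluate $\pi^\circ$. Take a state $x$ with $j$ busy servers, $1\le j\le n-1$, in phases $i_1,\dots,i_j$. List the idle phases as $i_{j+1}\le\dots\le i_n$. Let $C(x)$ and $T(x)$ be the mean cost and the mean time until the system empties.

During a busy period, the time to the next completion is stochastically bounded by a variable with tail $G_2$. Comparison with an M/G/1 queue shows that, from any fixed state, the mean cost and time until emptying stay bounded as $\lambda\to0$. It also shows that at least $r$ arrivals occur before emptying with probability $O(\lambda^r)$, for each fixed $r$.

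Cost accrues only after $n+1-j$ arrivals, and the mean cost accrued after one further arrival is $O(\lambda^{n+2-j})$. At a time $v$ with exactly $n+1-j$ arrivals, the cost rate is 1 if nobody has departed and 0 otherwise. Let $w_{j+1}>\dots>w_{n+1}$ be the ages of these arrivals. Integrating out $w_{n+1}$ gives $C(x)=\lambda^{n+1-j}(J(x)+o(1))$, where

$$J(x)=\int_{v>w_{j+1}>\dots>w_n>0}w_n\prod_{l\le j}G_{i_l}(v)\prod_{l=j+1}^nG_{i_l}(w_l)\,dw\,dv . \tag{8}$$

For $j=1$, write $J_i(k)$ for this number when the busy server is in phase $i$ and $k$ idle servers are slow. By (7), $J_i(k)$ strictly increases in $k$.

Let $g$ be the average cost and $h$ the relative value function, so that $\mathcal Lh=g-Q$. Let $h_k$ be the value of $h$ at the empty state with $k$ slow servers, normalized by $h_0=0$. Let $x_k$ be the state that follows an arrival there. With $K'$ the value of $K$ at the next emptying,

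$$h(x)=C(x)-gT(x)+\mathrm E_xh_{K'},\qquad h_k+g/\lambda=h(x_k). \tag{9}$$

Taking $x=x_k$ gives a finite linear system for $g/\lambda^{n+1}$ and the $h_k/\lambda^n$. Its limit as $\lambda\to0$ is the Poisson equation of a chain on $\{0,\dots,n\}$. This chain moves from $0$ to $1$ with probability $P_{12}$, moves from $k\ge1$ to $k-1$ with probability $P_{21}$, and otherwise stays put. It has one recurrent class, so the limiting system is non-singular. Therefore $g/\lambda^{n+1}\to g^*$ and $h_k/\lambda^n\to H_k$, where

$$g^*=\varphi_1J_1(0)+\varphi_2J_2(0),\qquad H_{k+1}-H_k=\frac{J_2(k)-g^*}{P_{21}} . \tag{10}$$

We now compare the values of $h$ after the two possible decisions.

- *Case 1: the system is empty and $1\le k\le n-1$ servers are slow.* After division by $\lambda^n$, the value of the slow choice tends to $H_k+g^*$. The value of the fast choice tends to $J_1(k)+P_{11}H_k+P_{12}H_{k+1}$. By (10), the second exceeds the first by

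$$J_1(k)-g^*+\frac{\varphi_2}{\varphi_1}\big(J_2(k)-g^*\big)=\frac{\varphi_1J_1(k)+\varphi_2J_2(k)-g^*}{\varphi_1}>0 .$$

- *Case 2: the system is not empty.* The decision leads to a state with $2\le j\le n-1$. Since $n+1-j<n$, equation (9) gives $h(x)=\lambda^{n+1-j}(J(x)+o(1))$. The two integrands in (8) differ by one transposition. For some $l$, the fast choice has the factor $G_1(v)G_2(w_l)$ where the slow choice has $G_2(v)G_1(w_l)$. As $v>w_l$, (7) shows that the fast choice is strictly better.

There are finitely many decision states. For small $\lambda$, the decision of $\pi^\circ$ is therefore strictly better in each of them.

Let $\mathcal L'$ be the generator of any other policy. Then $Q+\mathcal L'h\ge g$, with strict inequality in at least one state. Integrate this against the stationary distribution of that policy. This is permitted because $h$ grows at most quadratically, and irreducibility gives $\mathrm EQ>g$.

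The derivation of $g^*$ also applies to SSF and FSF, with the idle phases in (8) listed in the order in which they are used. For SSF it gives the same $g^*$. For FSF the recurrent class is $\{n-1,n\}$, and the constant is $\varphi_1J_1(n-1)+\varphi_2J_2(n-1)>g^*$. □

## 6 Many servers

In this section the MAP is fixed, $n\to\infty$, and $\lambda=\bar\mu(n-D)$. With $s=D^2/n$, we assume that

$$D/n\to0,\qquad s/\log n\to\infty . \tag{11}$$

For the M/M/$n$ queue, Erlang's formula gives $\log\Pr(W>0)\sim-s/2$ in this regime.

**Theorem 3.** *Assume (11).*

*(a) We have*

$$\log\Pr(W>0)\sim-\frac{b_1}{\bar b}\,\frac s2\ \text{ under SSF},\qquad \log\Pr(W>0)\sim-\frac{b_2}{\bar b}\,\frac s2\ \text{ under FSF}.$$

*(b) Under any sequence of policies,*

$$\log\Pr(W>0)\ge-\Big(\frac{4b_1}{\bar b}+o(1)\Big)\frac s2 .$$

*Both statements also hold with $\mathrm EW$ in place of $\Pr(W>0)$.*

**Remark.** *Since $b_2<\bar b<b_1$, SSF is exponentially better than Erlang's formula on the scale $s$, and FSF is exponentially worse. Doubling $D$ multiplies $s$ by $4+o(1)$. So SSF with spare capacity $2D$ achieves at least the exponent of any policy with spare capacity $D$. FSF needs $\sqrt{b_1/b_2}$ times the spare capacity of SSF, and this factor can be arbitrarily large.*

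### 6.1 Steady state estimates

We work with the stationary process. The letters $c,C$ denote positive constants that do not depend on $n$ or on the policy. A sequence is *negligible* if it is eventually smaller than $e^{-Ms}$ for every $M$.

All jump rates are $O(n)$, and the stationary flows into and out of any set $A$ of states are equal. Hence

$$\Pr(A\text{ is visited during }[0,T])\le(1+CnT)\Pr(A). \tag{12}$$

For fixed $T$, the factor is $e^{o(s)}$ by (11). Put $Z=|Y|+|K-n\theta_2|$.

**Lemma 2.** *There are $c,r_0>0$ such that, for all large $n$ and all policies,*

$$\Pr(Z\ge rD)\le e^{-crs}\qquad(r\ge r_0).$$

*In particular, $\mathrm EZ^2=O(D^2)$, and $\mathrm E[Z;Z>\varepsilon n]$ is negligible for each $\varepsilon>0$.*

*Proof.* We use a piecewise quadratic Lyapunov function. Related constructions for diffusion limits appear in [5].

Let $U=V-\gamma Y$. By (2), $\mathcal LU=-\gamma U+O(I+D)$ and $I\,\mathcal LY\le IV-\gamma I^2$. The function $\Phi=V^2+\omega^2I^2+\delta U^2$ has a Lipschitz gradient in $(Y,V)$. Jumps are bounded and rates are $O(n)$, so

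$$\mathcal L\Phi\le2\omega^2DV-2\gamma\omega^2I^2-2\delta\gamma U^2+C\delta|U|(I+D)+Cn .$$

Now $V\le-|V|+2(|U|+\gamma I)$, and $n\le D^2$ for large $n$. For a small fixed $\delta>0$, Young's inequality therefore gives

$$\mathcal L\Phi\le-cD\sqrt\Phi+CD^2 .$$

The function $F=\sqrt{\Phi+D^2}$ has bounded jumps and satisfies $F\ge cZ$. Concavity of the square root gives $\mathcal LF\le-cD+CD^2/F$. For a small fixed $z>0$, the function $f=e^{zDF/n}$ then satisfies

$$\mathcal Lf\le f\,\big(zD\,\mathcal LF/n+Cz^2s\big)\le s\,(-cf+Ce^{Cs}).$$

This drift inequality implies $\mathrm Ef\le Ce^{Cs}$, and Markov's inequality gives the tail bound. The last assertion of the lemma uses $n/D\to\infty$. □

**Lemma 3.** *For every $\varepsilon>0$, $\Pr(I_2\ge\varepsilon D)$ is negligible under SSF, and $\Pr(I_1\ge\varepsilon D)$ is negligible under FSF.*

*Proof.* Under SSF, $I_2$ decreases by one at rate $\lambda$ whenever it is positive. It increases by one at a rate of at most $\min(n\bar\mu\varphi_2+CZ,\,Cn)$. Since $\varphi_2<1$, there are $\varrho<1$ and $\varepsilon_0>0$ such that this rate is at most $\varrho\lambda$ when $Z\le\varepsilon_0n$ and $n$ is large. Balancing the flows between $I_2=l$ and $I_2=l+1$, and summing over $l\ge m$, gives

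$$\Pr(I_2\ge m+1)\le\varrho\Pr(I_2\ge m)+C\Pr(Z>\varepsilon_0n).$$

Thus $\Pr(I_2\ge m)\le\varrho^m+C\Pr(Z>\varepsilon_0n)$. Lemma 2 and $D/s\to\infty$ prove the claim. The argument for FSF is symmetric. □

### 6.2 The process before a customer has to wait

Let $M^Y$ and $M^V$ be the martingale parts of $Y$ and $V$. For $q\in C^2[0,T]$ with $q(0)=0$ and $q'(0)=1$, define

$$\mathcal A_jq=q''+b_jq'+\omega^2q,\qquad \xi=\int_0^Tq'(T-t)\,dM^Y_t+\int_0^Tq(T-t)\,dM^V_t .$$

Apply (2) to the process $q'(T-t)Y_t+q(T-t)V_t$. On the event that $Y>0$ throughout $[0,T]$, this gives

$$Y_T=q'(T)I(0)+q(T)V_0+\omega^2D\int_0^Tq-\sum_{j=1}^2\int_0^TI_j(t)\,(\mathcal A_jq)(T-t)\,dt+\xi . \tag{13}$$

By (3), the integral over $[0,T]$ of the quadratic form $\Gamma$ at $(q',q)$ is

$$v(q)=2\bar\mu\int_0^Tq'^2+\Gamma_{YV}\,q(T)^2+2\omega^2(\bar b-\bar\mu)\int_0^Tq^2 . \tag{14}$$

**Lemma 4.** *Fix $T$, $q$ and $u>0$. Let $E_n$ be events determined by the initial state, with probabilities bounded away from zero. Under any sequence of policies,*

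$$s^{-1}\log\Pr(\xi\le-uD\mid E_n)\to-\frac{u^2}{2v(q)} .$$

*Proof.* Fix a real $z$. Let $\Psi$ be the exponential compensator of $zD\xi/n$, so that $\mathrm E[e^{zD\xi/n-\Psi}\mid E_n]=1$. It is the time integral of a sum over transitions of the rate times $e^x-1-x$, where $x=O(D/n)$ is the corresponding jump.

We always have $0\le\Psi\le C_zs$. If $Z\le\varepsilon n$ throughout $[0,T]$, then $B_j=n\theta_j+O(\varepsilon n)$ there, and

$$|\Psi-z^2v(q)s/2|\le(C_z\varepsilon+o(1))s .$$

The complementary event has negligible probability by Lemma 2 and (12). The first bound on $\Psi$, applied at $2z$, gives $\mathrm E[e^{2zD\xi/n}\mid E_n]\le e^{C_{2z}s}$. By the Cauchy–Schwarz inequality, the complementary event contributes negligibly to the means of both $e^{zD\xi/n}$ and $e^{zD\xi/n-\Psi}$. Letting $\varepsilon\to0$, we obtain

$$s^{-1}\log\mathrm E[e^{zs\,\xi/D}\mid E_n]\to z^2v(q)/2 .$$

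The limit is finite and differentiable for all real $z$. The Gärtner–Ellis theorem [4, Theorem 2.3.6] therefore gives a large deviation principle for $\xi/D$, with speed $s$ and rate function $x^2/(2v(q))$. □

### 6.3 The exponents of SSF and FSF

*Proof of Theorem 3(a).* Let $j=1$ for SSF and $j=2$ for FSF, and put $\Lambda=b_j/(2\bar b)$. Recall that $\Pr(W>0)=\Pr(Y\le0)$.

Fix $r\ge r_0$ with $cr>\Lambda+1$ in Lemma 2. By Lemmas 2 and 3 and by (12), on any fixed time interval and for any fixed $\varepsilon'>0$,

$$Z\le rD\quad\text{and}\quad I_{3-j}\le\varepsilon'D\quad\text{throughout}, \tag{15}$$

except on an event of probability at most $e^{-(\Lambda+1)s}$ for large $n$.

Let $q$ solve $\mathcal A_jq=0$ with $q(0)=0$ and $q'(0)=1$. Both $q$ and $q'$ decay exponentially. Multiplying the equation by $1$, $q'$ and $q$, and integrating over $(0,\infty)$, gives

$$\omega^2\int q=1,\qquad \int q'^2=\omega^2\int q^2=\frac1{2b_j}.$$

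So $v(q)\to\bar b/b_j=1/(2\Lambda)$ as $T\to\infty$. Given a small $\varepsilon>0$, choose $T$ large and then $\varepsilon'$ small. Then $|v(q)-1/(2\Lambda)|\le\varepsilon$, and (13) shows that

$$|Y_T-D-\xi|\le\varepsilon D\quad\text{if (15) holds and }Y>0\text{ on }[0,T]. \tag{16}$$

*Lower bound.* If (15) holds and $\xi\le-(1+\varepsilon)D$, then (16) forces a visit to $\{Y\le0\}$ during $[0,T]$. Apply Lemma 4 and (12), and let $\varepsilon\to0$. This gives $\liminf s^{-1}\log\Pr(Y\le0)\ge-\Lambda$.

*Upper bound.* We first show that an interval of length $T$ with $Y>0$ occurs soon, with very high probability. By (2), the pair $(Y,V)/D$ satisfies the integral form of

$$\dot y=w-\gamma y-\mu_jy^+,\qquad \dot w=\omega^2(1-y^+), \tag{17}$$

perturbed by $(M^Y,M^V)/D$ and by a constant multiple of $\int I_{3-j}/D$.

The function

$$\tfrac12(w-b_j)^2+\omega^2\int_1^y(x^+-1)\,dx$$

has compact sublevel sets. Its derivative along (17) is $\omega^2(y^+-1)(b_j-\gamma y-\mu_jy^+)$, which is negative unless $y=1$. By LaSalle's invariance principle, the point $(1,b_j)$ is globally asymptotically stable. It therefore attracts compact sets uniformly. So there is $T_1>T$ such that $y\ge1/2$ on $[T_1-T,T_1]$ for all initial values allowed by $Z\le rD$.

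Divide time into blocks of length $T_1$. The system (17) is Lipschitz, so Gronwall's inequality gives an $\varepsilon_1>0$ with the following property. Suppose that (15) holds with $\varepsilon'\le\varepsilon_1$, and that both martingales move by at most $\varepsilon_1D$ during a block. Then $Y>0$ during the last $T$ time units of that block.

By the exponential martingale inequality, the condition on the martingales fails in a given block with probability at most $4e^{-c_1s}$, conditionally on the past, for some $c_1>0$. Take $L$ blocks with $c_1L>\Lambda+1$. Except with probability $2e^{-(\Lambda+1)s}$, the interval $[0,LT_1]$ then contains an interval of length $T$ on which $Y>0$.

Suppose that this happens and that $Y_{LT_1}\le0$. Then at some time $t\in[T,LT_1]$ an arrival finds $Y=1$, with $Y>0$ on $[t-T,t)$. Bounding the probability of such an arrival by the expected number of them, and using stationarity, gives

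$$\Pr(Y\le0)\le\lambda LT_1\Pr\big(Y>0\text{ on }[0,T],\ Y_T=1\big)+2e^{-(\Lambda+1)s}.$$

By (16), the probability on the right is at most $\Pr(\xi\le-(1-2\varepsilon)D)+e^{-(\Lambda+1)s}$ for large $n$. Lemma 4 and $\varepsilon\to0$ give $\limsup s^{-1}\log\Pr(Y\le0)\le-\Lambda$.

*Mean wait.* Under any policy, flow balance gives $\Pr(N>n)\ge\lambda\Pr(N\ge n)/(n\mu_1)$. Hence

$$c\Pr(N\ge n)\le\lambda\,\mathrm EW\le n\Pr(N\ge n)+\mathrm E[Z;Z>n]. \tag{18}$$

The last term is negligible, so $\mathrm EW$ has the same exponent. □

### 6.4 A bound for all policies

*Proof of Theorem 3(b).* Call a function $q$ as in Section 6.2 *admissible* if $q(T)\ge0$ and both $\mathcal A_1q$ and $\mathcal A_2q$ are non-negative on $[0,T]$. Put

$$m(q)=q'(T)+b_1q(T)+\omega^2\int_0^Tq=1+\int_0^T\mathcal A_1q .$$

By (1) and (4), $\mathrm EI=D$ and $\mathrm EV\le b_1D$. Thus $q'(T)I(0)+q(T)V_0$ has mean at most $(q'(T)+b_1q(T))D$. Its variance is $O(D^2)$ by Lemma 2. Let $E_n$ be the event that it exceeds its mean by at most $\varepsilon D$. By Cantelli's inequality, $\Pr(E_n)$ is bounded away from zero.

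If $E_n$ occurs and $Y>0$ on $[0,T]$, then (13) gives $0<Y_T\le(m(q)+\varepsilon)D+\xi$. So $E_n$ and $\xi\le-(m(q)+\varepsilon)D$ together force a visit to $\{Y\le0\}$. Lemma 4 and (12) yield

$$\liminf\frac2s\log\Pr(W>0)\ge-\frac{m(q)^2}{v(q)} .$$

It remains to find an admissible $q$ with $m(q)^2/v(q)\le4b_1/\bar b$. We will use $b_1^2\ge4\gamma\mu_1>4\omega^2$.

*Case 1: $\bar\mu\ge2\bar b/3$.* Take $q(t)=t$ and $T=1/b_1$. This function is admissible, with $m(q)=2+\omega^2/(2b_1^2)\le17/8$. By (14), $v(q)\ge2\bar\mu/b_1\ge4\bar b/(3b_1)$. Hence

$$\frac{m(q)^2}{v(q)}\le\frac{867}{256}\,\frac{b_1}{\bar b}<\frac{4b_1}{\bar b}.$$

*Case 2: $\bar\mu<2\bar b/3$.* Let $q$ solve $\mathcal A_2q=0$ up to the first zero $t_*$ of $q'$. This zero exists because the solution tends to 0. Put $q_*=q(t_*)>0$. After $t_*$, let $q$ solve $\mathcal A_1q=0$, with the same value and derivative at $t_*$.

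Then $q$ is $C^2$. Since $b_1^2>4\omega^2$, it decreases monotonically to 0 after $t_*$. Before $t_*$ we have $\mathcal A_1q=\Delta q'\ge0$, and after $t_*$ we have $\mathcal A_2q=-\Delta q'\ge0$. So $q$ is admissible for every $T\ge t_*$, with $m(q)=1+\Delta q_*$.

Write its equation as $q''+b(t)q'+\omega^2q=0$, where $b(t)\in\{b_1,b_2\}$. Multiplying by $q'$ and by $q$, and integrating over $(0,\infty)$, gives

$$\int b\,q'^2=\frac12,\qquad \omega^2\int q^2=\int q'^2+\frac{\Delta q_*^2}{2}.$$

As $T\to\infty$, $v(q)$ therefore tends to

$$v_\infty=2\bar b\int q'^2+(\bar b-\bar\mu)\Delta q_*^2\ \ge\ \frac{\bar b}{b_1}+(\bar b-\bar\mu)\Delta q_*^2 .$$

By the Cauchy–Schwarz inequality,

$$\frac{(1+\Delta q_*)^2}{v_\infty}\le\frac{b_1}{\bar b}+\frac{\Delta}{\bar b-\bar\mu}<\frac{b_1+3\Delta}{\bar b}<\frac{4b_1}{\bar b}.$$

A large $T$ gives the required function. The statement for $\mathrm EW$ follows from (18). □

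## 7 Conclusions

For Poisson arrivals and two-phase MAP servers, the preference for the slower server observed in [2] is an exact law for two servers, at every stable load and in the stochastic order. With three or more servers it is no longer exact, since at low load the optimal policy prefers a slow server only in the empty system. SSF nevertheless remains asymptotically optimal as the load vanishes. In the many-server regime (11) it needs at most twice the optimal spare capacity on the logarithmic scale.

We have not determined the optimal policy for $n\ge3$ at intermediate loads, nor the exact optimal exponent in Theorem 3. Proposition 1 suggests a policy that switches from slow to fast servers as idle servers become scarce. MAPs with more phases, and the MAP arrivals of [9], are also left open.
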